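\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{asm}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Reg}{\textsc{Regret}_T}

\title{The Price of a Long Fixed Horizon in Finite-Dimensional\\ Koopman Spectrum Nonlinear Regulators Is $\log\log H$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

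\begin{abstract}
The regret bound of Ohnishi et al.\ for the Koopman Spectrum Nonlinear Regulator grows polynomially with the horizon $H$, even when the cost of an episode is normalized. We determine how far this dependence can be reduced for models with $p$ unknown parameters, $d$ observables, Gaussian noise, and bounded Koopman matrices and initial states. When all trajectories have length $H$, we bound the regret for the cumulative cost over $T$ episodes by $\tilde O(p\sqrt T+p^3d^4)+O(pd\log\log H)$, where the hidden logarithms do not involve $H$. No stability is assumed, and a bounded H\"older spectrum cost can be added with no further growth in $H$. The double logarithm cannot be removed: for $p\ge3$ and large $H$, a family of stable scalar systems forces regret $\Omega(\min\{T,p\log\log H\})$. The common length is also essential. If an adversary may choose lengths between $H/2$ and $H$, every algorithm suffers regret $\Omega(\min\{T,\sqrt{HT}\})$ on some three-dimensional system.
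\end{abstract}

\section{Introduction}
Stability, sustained oscillation and resonance are properties that a controlled system displays only over long stretches of time. The Koopman Spectrum Nonlinear Regulator (KSNR) of \citet{ohnishi} was introduced to shape such properties. It adds a cost on the Koopman operator of the closed loop to the usual cumulative cost. Long episodes are therefore a natural regime for this framework.

The known guarantee deteriorates in that regime. Theorem 4.10 of \citet{ohnishi} contains a term of order at least $H\sqrt{\gamma V_{\max}T}$. Here $H$ bounds the length of an episode, $V_{\max}$ is a second moment bound on the realized costs, and $\gamma$ is an information gain. If some policy is unstable, $\gamma$ can itself grow linearly in $H$, so that the factor becomes $H^{3/2}$. For tabular Markov decision processes (MDPs) with normalized total cost, by contrast, the regret need not depend on the horizon at all \citep{zhang}.

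We show that a finite-dimensional KSNR with a fixed horizon behaves in neither of these ways. A scalar system suggests the answer. If its Koopman eigenvalue is $1-z/H$, one episode determines $z$ up to an error of about $\sqrt z$. A learner who must tune the system to $z\approx1$ can then pass from $z$ to $\sqrt z$ in each episode, which takes about $\log\log H$ episodes. We construct an example in which no learner is substantially faster. We then prove that Jordan blocks and exponentially growing modes do not make the order in $H$ any worse.

\paragraph{Our contributions.}
We consider the model of \citet{ohnishi} with $p$ parameters, $d$ observables, and bounded Koopman matrices and initial states. First, for trajectories of a common length $H$, we give an algorithm whose regret bound increases with $H$ only through an additive term of order $pd\log\log H$ (Theorem \ref{thm:upper}). Second, we prove lower bounds of order $\min\{T,p\log\log H\}$ for $p\ge 3$ and large $H$, and of order $p\sqrt T$ when also $T\ge p^2$ (Theorem \ref{thm:lower}). Third, when the lengths are chosen adversarially, as the original formulation allows, we show that a factor $\sqrt H$ must multiply $\sqrt T$ once $T\ge H$ (Theorem \ref{thm:vary}).

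\medskip\noindent
\fbox{\parbox{0.975\textwidth}{\textbf{Key Takeaways.}
With dimensions and norm bounds held fixed, a common horizon $H$ costs $\Theta(\log\log H)$ extra episodes in the worst case, whether or not unstable policies are present. The learner spends these episodes finding out how informative each policy is. After that, optimism achieves a rate that does not grow with $H$. Our algorithm is sample efficient; we make no claim of computational efficiency.}}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm, and $\preceq$ for the Loewner order. A positive semidefinite matrix $\Sigma$ is identified with its quadratic form, $\Sigma(v)=\|v\|_\Sigma^2=v^\top\Sigma v$. Logarithms are natural. Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute.

\section{Related work}
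The closest work is \citet{ohnishi}, which proves an upper bound only. It builds on the algorithm LC\textsuperscript{3} of \citet{kakade} for kernelized nonlinear regulators, whose bound has the same polynomial dependence on $H$. Lower bounds for online linear control, such as those of \citet{simchowitz} and \citet{tsiamis}, concern quadratic costs along one trajectory and their dependence on time, dimension and controllability. \citet{tu} showed that linear systems can be learned without stability once the number of trajectories is at least of the order of the dimension. Our estimation step (Lemma \ref{lem:probe}) uses this idea.

The question of whether long horizons make learning harder under a normalized total cost was posed by \citet{jiang}. For tabular MDPs, all dependence on $H$ can be removed \citep{li,zhang,zhou26}. Bounds polylogarithmic in $H$ are known for linear mixture MDPs \citep{zhougu} and for model classes with bounded eluder dimension and bracketing entropy \citep{wang}. These results do not cover our setting, in which the states are unbounded and may grow exponentially. We borrow from \citet{zhang} the plan of first collecting enough data to make the later information gain independent of $H$. Their way of doing so is specific to finite state spaces, and ours is different.

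Iterated square roots produce double logarithms in other search problems, notably posted pricing \citep{kleinberg}. We also use barycentric spanners \citep{awerbuch}, a counting argument of the eluder type \citep{russo}, and an elementary two-ended relative of the power sum inequalities of \citet{turan}.

Section \ref{sec:model} describes the problem. Section \ref{sec:main} presents the algorithm and the bounds, and the proofs are in the appendices.

\section{Koopman spectrum nonlinear regulator with a long horizon}\label{sec:model}
\subsection{Dynamical system model}
Each parameter $\Theta$ in a set $\Pi$ defines a random dynamical system, and we refer to $\Theta$ as a policy. Following \citet{ohnishi}, we suppose that $d$ known observables span a space that is invariant under all the Koopman operators, and that the noise in this space is additive and Gaussian with known variance. After the vector of observables is divided by the noise level, it becomes a lifted state $y_h\in\R^d$ satisfying
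\begin{equation}\label{eq:model}
y_{h+1}=K(\Theta,M^\star)\,y_h+\epsilon_h,\qquad \epsilon_h\sim\mathcal N(0,I)\ \text{independent}.
\end{equation}
For each $\Theta$, the map $M\mapsto K(\Theta,M)\in\R^{d\times d}$ is known and linear. The parameter $M^\star$ is unknown.

\subsection{The online problem}
At the start of episode $t\in\{0,\dots,T-1\}$, an adversary, who may use the past, announces initial states $y^t_{0,n}$ for $0\le n<N^t$ and a measurable cost $c^t:\R^d\to\R_{\ge0}$. The learner picks $\Theta^t$ and observes $H$ transitions of \eqref{eq:model} from each initial state. It pays a known function $\Lambda$ of the unknown matrix $K(\Theta^t,M^\star)$, called the spectrum cost, plus
\[
R^t:=\sum_{n=0}^{N^t-1}\sum_{h=0}^{H-1}c^t(y^t_{h,n}).
\]
Let $J^t(\Theta,M)$ be the mean of $R^t$ when the transition matrix is $K(\Theta,M)$.

\section{Learning algorithm and the price of the horizon}\label{sec:main}
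\paragraph{Algorithm evaluation.}
We use the regret of \citet{ohnishi}:
\[
\Reg:=\sum_{t=0}^{T-1}\Big(\Lambda[K(\Theta^t,M^\star)]+R^t-\min_{\Theta\in\Pi}\big\{\Lambda[K(\Theta,M^\star)]+J^t(\Theta,M^\star)\big\}\Big).
\]
As in that work, optimization problems are solved by an oracle. We take minima to be attained and selections to be measurable, which is automatic for finite classes.

\subsection{Models and algorithms}
\begin{asm}\label{a1}
The parameter $M^\star$ belongs to a known set $\cM\subset\R^p$. For a known $B\ge1$, we have $\|K(\Theta,M)\|\le B$ for all $\Theta\in\Pi$ and $M\in\cM$.
\end{asm}
\begin{remark}[On Assumption \ref{a1}]
This covers the finite-dimensional case $K(\Theta,M)=\Psi(\Theta)^\dagger M$ of \citet{ohnishi}, with $\cM$ as the initial confidence set. It also covers linear systems under bounded static feedback. Spectral radii may exceed one. Restricting to the span of $\cM$ and passing to a quotient, we may suppose that $\cM$ spans $\R^p$ and that the maps $K(\Theta,\cdot)$ have no common nonzero null vector.
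\end{remark}

\begin{asm}\label{a2}
All trajectories have the same number $H\ge3$ of transitions. For a known $N$, we have $d\le N^t\le N$ and $\|y^t_{0,n}\|\le B$.
\end{asm}
\begin{remark}[On Assumption \ref{a2}]
The inequality $N^t\ge d$ follows from Assumption 5 of \citet{ohnishi}. The norm bound and the common length are our additions. Theorem \ref{thm:vary} shows that the common length cannot be dropped.
\end{remark}

\begin{asm}\label{a3}
Under $M^\star$, the second moment of $R^t$, given the past and the adversary's choice, is at most $V$ for every $t$ and every policy. Moreover, $0\le\Lambda[K(\Theta,M)]\le\Lambda_{\max}$ on $\Pi\times\cM$, and there are $L\ge0$ and $\alpha\in(0,1]$ such that
\[
|\Lambda[A]-\Lambda[K(\Theta,M^\star)]|\le L\|A-K(\Theta,M^\star)\|^\alpha\quad\text{whenever }\|A-K(\Theta,M^\star)\|\le1 .
\]
\end{asm}
\begin{remark}[On Assumption \ref{a3}]
This follows from Assumptions 4 and 6 of \citet{ohnishi}, with $V=NV_{\max}$.
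\end{remark}

The information that a trajectory of $K$ carries about a perturbation $\Delta$ is measured by
\[
g_K(\Delta):=\sum_{h=1}^{H-1}(H-h)\|\Delta K^{h-1}\|_\HS^2 .
\]
If the learner knew these quadratic forms for the true closed loops, it could select $p$ policies that carry information about all the others. However, the forms depend on $M^\star$, and they can vary over $\cM$ by factors exponential in $H$. We learn them through the following seminorms.

\begin{definition}[Damped response]
Let $\omega_h:=\sqrt{1-h/H}$. For $s\ge0$, put
\[
W_s(K;\Delta):=\sum_{h=1}^{H-1}\omega_h\,e^{-sh/H}\,\|\Delta K^{h-1}\| .
\]
An integer $s\ge0$ is \emph{active} for $\cC\subset\cM$ if $W_s\big(K(\Theta,M);K(\Theta,M'-M)\big)>1$ for some $\Theta\in\Pi$ and $M,M'\in\cC$. Such a $\Theta$ is a \emph{witness} of $s$.
\end{definition}

The largest active integer measures how much damping is needed to make all remaining models look alike. Every active $s$ is smaller than $S_0:=H\log(3B)$, because for $s\ge S_0$ the sum is at most $\sum_{h\ge1}(3B)^{-h}\,2B^h=1$. We set
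\begin{gather*}
\delta:=(10BpNT)^{-4},\qquad \ell:=\log(1/\delta),\qquad X:=\delta^{-16},\\
D_0:=\lceil129d\ell\rceil,\qquad \varrho_0:=(96pD_0)^{-1},\qquad n_0:=\lceil4000\,d\ell/\varrho_0^2\rceil .
\end{gather*}

\begin{definition}[Probe]
A \emph{short probe} of $\Theta$ plays $\Theta$ for $3$ episodes, and a \emph{long probe} plays it for $n_0$ episodes. From the first $d$ trajectories of each of these episodes, form $G:=\sum y_hy_h^\top$, where $0\le h<H$, and a least squares estimate $\hat K$ of the transition matrix. Then delete from $\cC$ every $M$ with $\|(K(\Theta,M)-\hat K)G^{1/2}\|_\HS^2>12d^2\ell$.
\end{definition}

The procedure is Algorithm \ref{alg}. It stops after $T$ episodes, and it plays arbitrarily if it has to choose from an empty set. The policies required in Stage II exist by Lemma \ref{lem:span}. In Stage III, sums over $\tau$ run over the earlier episodes of that stage, and
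\begin{gather*}
G_\tau(v):=\sum_{n,h}\|K(\Theta^\tau,v)y^\tau_{h,n}\|^2,\qquad \Sigma_t:=\Sigma+\sum_{\tau<t}G_\tau,\\
\overline M_t:=\arg\min_{M\in\R^p}\Big\{\|M-\overline M\|_\Sigma^2+\sum_{\tau<t}\sum_{n,h}\|y^\tau_{h+1,n}-K(\Theta^\tau,M)y^\tau_{h,n}\|^2\Big\},\\
\textsc{Ball}^t:=\{M\in\cM:\|M-\overline M_t\|_{\Sigma_t}^2\le16p\ell\}.
\end{gather*}

\begin{algorithm}[t]
\caption{Damping descent followed by optimism}\label{alg}
\begin{algorithmic}[1]
\State $\cC\gets\cM$.
\While{some integer is active for $\cC$} \Comment{Stage I}
\State Let $s$ be the largest active integer and let $\Theta$ be a witness of it.
\State Run a short probe of $\Theta$ if $s>X$, and a long probe otherwise.
\EndWhile
\State Pick $M^\circ\in\cC$ and put $I_\Theta(v):=g_{K(\Theta,M^\circ)}(K(\Theta,v))$ for $v\in\R^p$. \Comment{Stage II}
\State Pick $\Theta^{(1)},\dots,\Theta^{(p)}$ with $I_\Theta\preceq4p\sum_iI_{\Theta^{(i)}}$ for all $\Theta$, and run a short probe of each.
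\State Pick $\overline M\in\cC$ and put $\Sigma:=\frac{\delta^4}{4p}\sum_iI_{\Theta^{(i)}}$.
\For{each remaining episode $t$} \Comment{Stage III}
\State Let $(\Theta^t,M_t)$ minimize $\Lambda[K(\Theta,M)]+J^t(\Theta,M)$ over $\Pi\times\textsc{Ball}^t$, and play $\Theta^t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Information theoretic upper and lower bounds}
\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions \ref{a1} to \ref{a3}, Algorithm \ref{alg} satisfies
\[
\E[\Reg]\le C\left[p\ell\sqrt{VT}+L\Big(\frac{p\ell}{\sqrt H}\Big)^{\alpha}T^{1-\frac\alpha2}+(\sqrt V+\Lambda_{\max})\big(pd\log\log H+p^3d^4\ell^4\big)\right],
\]
where $\ell=4\log(10BpNT)$ does not depend on $H$.
\end{theorem}

The proof rests on the \emph{two-ended response lemma} (Lemma \ref{lem:two}). For $0\le s\le S$ and $1\le S\le S_0$, it shows that $W_s$ agrees with $W_S+e^{-s}W_0$ up to a factor polynomial in $S$. Roughly, a discrepancy between two models is always visible near the start or near the end of the episode. We count the two kinds of discrepancy separately. It follows that, as long as the largest active integer exceeds $X$, a total of $O(pd)$ probes reduces it to its square root or to at most $X$.

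\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c>0$ and $H_0$ such that the following holds for all $p\ge3$, $H\ge H_0$ and $T\ge1$. In each case below there is a problem satisfying Assumptions \ref{a1} to \ref{a3} with $d=N=B=V=1$ and $\Lambda=0$. It has finite $\Pi$ and $\cM$, initial state $1$, one fixed cost function, and all $K(\Theta,M)\in[0,1)$. Every algorithm satisfies the stated inequality on it.
\begin{enumerate}
\item[(a)] If $\log H\ge(\log p)^2$, then $\max_{M^\star\in\cM}\E[\Reg]\ge c\min\{T,\,p\log\log H\}$.
\item[(b)] If $T\ge p^2$, then $\max_{M^\star\in\cM}\E[\Reg]\ge c\,p\sqrt T$.
\end{enumerate}
\end{theorem}

Part (a) is the main lower bound. Part (b) adapts the standard hypercube argument for linear bandits \citep[Chapter 24]{lattimore}. Both families satisfy all six assumptions of \citet{ohnishi}. The stability cost $\max\{1,\rho(K)\}$ proposed there, with $\rho$ the spectral radius, is constant on them, so the bounds hold with that cost too. Applying both parts with $p=3$, and using the trivial bound $\E[\Reg]\le T$, we obtain the following.

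\begin{cor}
Fix $p\ge3$, $N\ge d\ge1$ and $B\ge1$. Let $\mathcal R(T,H)$ be the supremum of the minimax expected regret over problems that satisfy Assumptions \ref{a1} to \ref{a3} with at most $p$ parameters, at most $d$ observables, $V=1$ and $\Lambda=0$. For all $T\ge1$ and all sufficiently large $H$,
\[
c\big(\sqrt T+\min\{T,\log\log H\}\big)\le\mathcal R(T,H)\le C_{p,d,N,B}\big(\sqrt T\log(2T)+\min\{T,\log\log H\}\big).
\]
\end{cor}

\begin{remark}[On uniformly stable classes]
If $\sum_{h\ge0}\|K(\Theta,M)^h\|\le\kappa$ on $\Pi\times\cM$, a small change to the algorithm replaces $\log\log H$ by $\log\log(\kappa+2)$ in Theorem \ref{thm:upper}; see Appendix \ref{app:regret}. Growth in $H$ therefore requires a class that is not uniformly stable.
\end{remark}

\subsection{Relation to the setting with adversarial horizons}
\citet{ohnishi} let the adversary choose the length of each trajectory, and their Remark 4.12 observes that this choice enters their bound through $H$. The next result shows that some polynomial dependence is then unavoidable.

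\begin{theorem}[Varying horizons]\label{thm:vary}
Let $H\ge5$ and $T\ge1$. Suppose that the trajectories of episode $t$ have an announced length in $[H/2,H]$. There is a problem with two policies, $p=2$, $d=N=B=3$, $V=1$ and $\Lambda=0$, satisfying the rest of Assumptions \ref{a1} to \ref{a3}, with the following property. For every algorithm, there are $M^\star\in\cM$ and a deterministic sequence of costs and lengths for which
\[
\E[\Reg]\ge c\min\{T,\sqrt{HT}\}.
\]
\end{theorem}

The system in this example is unstable. Each pair of extra time steps exposes a new digit of its top eigenvalue, and the adversary poses a fresh decision problem about that digit.

\section{Discussion and conclusion}
For a bounded finite-dimensional KSNR with a common horizon, the polynomial factor in the known regret bound can be replaced by an additive $\log\log H$, and by nothing of smaller order. Fully horizon-independent learning, which is possible for tabular MDPs, thus fails already for stable scalar linear systems with three parameters. The difficulty comes from eigenvalues close to the unit circle. Eigenvalues outside the circle do not increase the order in $H$ unless the episode length varies.

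\section{Limitations}
Our bounds on the coefficient of $\log\log H$ differ by a factor $d$, and those on the coefficient of $\sqrt T$ differ by a factor $\ell$. We have not optimized the term $p^3d^4\ell^4$ or the constant $H_0$, which is very large in our proof. We prove no lower bound for the H\"older term and no upper bound matching Theorem \ref{thm:vary}. Finally, the algorithm relies on oracles, finitely many parameters, exact invariance and Gaussian noise.

\appendix
\section{Damped responses}
The statements of this section are deterministic and hold for arbitrary $d\times d$ matrices. We omit the arguments $(K;\Delta)$ when they are fixed.

\begin{lemma}\label{lem:basic}\leavevmode
\begin{enumerate}
\item[(a)] If $0\le s\le s'$, then $W_{s'}\le W_s\le e^{s'-s}W_{s'}$.
\item[(b)] $W_s(K;\Delta)^2\le g_K(\Delta)/\max\{1,s\}$.
\item[(c)] If $W_s(K_0;K-K_0)\le\frac13$ and $W_s(K_0;K'-K_0)\le\frac13$, then $W_s(K;K'-K)\le1$.
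\item[(d)] If $W_0(K';K-K')\le1$, then $g_{K'}(\Delta)\le4g_K(\Delta)$ for every $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds term by term. Part (b) follows from the Cauchy--Schwarz inequality, since $\sum_h\omega_h^2\|\Delta K^{h-1}\|^2\le g_K(\Delta)/H$ and $\sum_{h=1}^{H-1}e^{-2sh/H}\le H/\max\{1,2s\}$.

For the other parts, consider matrix polynomials $f=\sum_{h=0}^{H-1}f_hw^h$ modulo $w^H$, with the norm $\|f\|_s:=\sum_h\omega_he^{-sh/H}\|f_h\|$. This norm is submultiplicative because $\omega_{h+k}\le\omega_h\omega_k$ for $h+k<H$. Also $\|I\|_s=1$ and $W_s(K;\Delta)=\|w\Delta(I-wK)^{-1}\|_s$. Put
\[
F_{K,K'}:=(I-wK')(I-wK)^{-1}=I+w(K-K')(I-wK)^{-1}.
\]
In (c), the Neumann series gives $\|F_{K_0,K}^{-1}\|_s\le\frac32$. Hence $F_{K,K'}-I=(F_{K_0,K'}-F_{K_0,K})F_{K_0,K}^{-1}$ has norm at most $\frac23\cdot\frac32=1$.

In (d), let $f:=w\Delta(I-wK)^{-1}$ and $F:=F_{K',K}$. Then $fF=w\Delta(I-wK')^{-1}$ and $\|F\|_0\le2$. Moreover,
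\[
\omega_h\|(fF)_h\|_\HS\le\sum_{j=0}^h\omega_j\|f_j\|_\HS\cdot\omega_{h-j}\|F_{h-j}\| .
\]
Young's convolution inequality gives $\sqrt{g_{K'}(\Delta)/H}\le2\sqrt{g_K(\Delta)/H}$.
\end{proof}

\begin{lemma}\label{lem:turan}
Let $z_1,\dots,z_m$, with $m\ge d$, be vectors in a complex normed space that satisfy a monic linear recurrence of order $d$ with constant scalar coefficients. If the first $d$ and the last $d$ of them have norm at most $E$, then all of them have norm at most $(2m)^{d-1}E$.
\end{lemma}
\begin{proof}
For $d=1$ the norms are monotone. For $d\ge2$, let $\lambda$ be a characteristic root, and put $z_i':=(z_{i+1}-\lambda z_i)/\max\{1,|\lambda|\}$ for $i<m$. This sequence satisfies a monic recurrence of order $d-1$, and its first and last $d-1$ terms have norm at most $2E$. By induction, $\|z_i'\|\le2E(2m)^{d-2}$.

If $|\lambda|\le1$, then $\|z_{i+1}\|\le\|z_i\|+\|z_i'\|$, and we sum from the left end. If $|\lambda|>1$, then $\|z_i\|\le\|z_{i+1}\|+\|z_i'\|$, and we sum from the right end. In both cases $\|z_i\|\le E+2(m-1)E(2m)^{d-2}\le(2m)^{d-1}E$.
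\end{proof}

\begin{lemma}[Two-ended response lemma]\label{lem:two}
Let $1\le S\le S_0$ and $0\le s\le S$. Then
\[
W_s\le P(S)\,(W_S+e^{-s}W_0),\qquad P(S):=(9B)^{2d}(2S)^{d+1}.
\]
\end{lemma}
\begin{proof}
Put $k:=\lceil H/S\rceil$, $n:=dk$ and $z_h:=e^{-sh/H}\Delta K^{h-1}$. Note that $Sn/H\le d(1+S/H)\le d\log(9B)$. Let $E$ be the part of $W_s=\sum_h\omega_h\|z_h\|$ that comes from the indices with $h\le n$ or $h>H-2n$. Comparing weights term by term gives
\[
E\le e^{Sn/H}W_S+e^{2Sn/H}e^{-s}W_0\le(9B)^{2d}(W_S+e^{-s}W_0).
\]
It remains to show that $W_s\le(2S)^{d+1}E$. If $H\le3n$, then $W_s=E$.

Otherwise, split $\{1,\dots,H-n\}$ into its residue classes modulo $k$. Each class has at least $2d$ and at most $H/k\le S$ elements. Its first $d$ elements lie in $[1,n]$, and its last $d$ lie in $(H-2n,H-n]$. At all of these, $\omega_h\ge\sqrt{n/H}\ge S^{-1/2}$. Along a class, $z_h$ satisfies a monic recurrence of order $d$, by the Cayley--Hamilton theorem for $e^{-sk/H}K^k$. By Lemma \ref{lem:turan}, the sum of $\|z_h\|$ over a class is at most $S(2S)^{d-1}\sqrt S$ times the contribution of that class to $E$. The indices $h>H-n$ are already counted in $E$. Therefore $W_s\le(1+S^{3/2}(2S)^{d-1})E\le(2S)^{d+1}E$.
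\end{proof}

\section{Accuracy of a probe}
We use the following result of \citet[Theorem 1]{abbasi}. Let $a_i$ be predictable vectors, let $\xi_i$ be adapted and conditionally standard normal, and let $U_m:=U_0+\sum_{i\le m}a_ia_i^\top$ for a fixed $U_0\succ0$. With probability at least $1-\delta$, for all $m$,
\begin{equation}\label{eq:self}
\Big\|\sum_{i\le m}a_i\xi_i\Big\|_{U_m^{-1}}^2\le\log\frac{\det U_m}{\det U_0}+2\ell .
\end{equation}
We apply it to vector noise by revealing one coordinate at a time.

Next, let $Q$ be the squared norm of a Gaussian vector with arbitrary mean. Then
\begin{equation}\label{eq:laplace}
\E e^{-\theta Q}\le(1+2\theta\,\E Q)^{-1/2}\qquad(\theta\ge0).
\end{equation}
To see this, diagonalize the covariance. A coordinate with mean $m$ and variance $\lambda$ contributes the factor $(1+2\theta\lambda)^{-1/2}\exp(-\theta m^2/(1+2\theta\lambda))$. Since $e^{-u}\le(1+2u)^{-1/2}$ for $u\ge0$, this factor is at most $(1+2\theta(\lambda+m^2))^{-1/2}$. Multiplying the factors gives \eqref{eq:laplace}.

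Finally, put $\Gamma_K:=\sum_{h=1}^{H-1}(H-h)K^{h-1}(K^{h-1})^\top$, so that $g_K(\Delta)=\tr(\Delta\Gamma_K\Delta^\top)$. A trajectory with $\|K\|\le B$ and $\|y_0\|\le B$ satisfies
\begin{equation}\label{eq:gram}
(H-1)I\preceq\Gamma_K\preceq\E\sum_{h=0}^{H-1}y_hy_h^\top\preceq3B^4\,\Gamma_K .
\end{equation}
Indeed, the noise contributes exactly $\Gamma_K$. In a direction $u$, the initial state contributes at most $B^2\sum_{h=0}^{H-1}\|u^\top K^h\|^2\le B^2(1+B^2)\,u^\top\Gamma_Ku$.

\begin{lemma}\label{lem:probe}
Let $\varrho:=\delta^{-2}$ for a short probe and $\varrho:=\varrho_0$ for a long probe. Given the past, with probability at least $1-3\delta$, a probe of $\Theta$ does not delete $M^\star$, and every $M$ that it keeps satisfies
\[
g_{K(\Theta,M^\star)}\big(K(\Theta,M-M^\star)\big)\le\varrho^2 .
\]
\end{lemma}
\begin{proof}
Write $K:=K(\Theta,M^\star)$ and $\Gamma:=\Gamma_K$. Let $n$ be the number of episodes and $k:=nd$ the number of trajectories used. Put $\tilde G:=k^{-1}\Gamma^{-1/2}G\Gamma^{-1/2}$ and $b:=3B^4d/\delta$. The choice of $\delta$ gives $36e^3b\le\delta^{-2}$. Let $\varepsilon:=\delta^2$ for a short probe and $\varepsilon:=e^{-3}$ for a long probe.

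By \eqref{eq:gram} and Markov's inequality, $\tr\,\tilde G\le b$ except with probability $\delta$. For a unit vector $u$, apply \eqref{eq:laplace} and \eqref{eq:gram} to each trajectory, conditionally on its past and its initial state. This gives $\E\exp(-\theta k\,u^\top\tilde Gu)\le(1+2\theta)^{-k/2}$. Taking $\theta=1/(2\varepsilon)$, we obtain $\Pr(u^\top\tilde Gu\le\varepsilon)\le(e\varepsilon)^{k/2}$.

The unit sphere has a $\frac12\sqrt{\varepsilon/b}$-net with at most $(36b/\varepsilon)^{d/2}$ points. The union bound over this net is at most $(36e^3b\,\delta^4)^{d/2}\le\delta$ for a short probe, and at most $\delta^{-d}e^{-k}\le\delta$ for a long probe. By the triangle inequality for $u\mapsto\|\tilde G^{1/2}u\|$, we conclude that $\frac\varepsilon4I\preceq\tilde G\preceq bI$ except with probability $2\delta$.

Put $G_0:=\varepsilon k\Gamma/4$ and $\Xi:=\sum\epsilon_hy_h^\top$, and apply \eqref{eq:self} with $U_0=I_d\otimes G_0$. On the preceding event, $G\succeq G_0$ and $\hat K-K=\Xi G^{-1}$. Hence, except with a further probability $\delta$,
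\[
\|(\hat K-K)G^{1/2}\|_\HS^2\le2\,\tr\big(\Xi(G+G_0)^{-1}\Xi^\top\big)\le2\big(d^2\log(1+4b/\varepsilon)+2\ell\big)\le12d^2\ell .
\]
Thus $M^\star$ is kept. Every kept $M$ has $\|K(\Theta,M-M^\star)G^{1/2}\|_\HS^2\le48d^2\ell$. Since $G\succeq G_0$, the quantity in the lemma is at most $192d\ell/(\varepsilon n)$, which is at most $\varrho^2$ in both cases.
\end{proof}

We say that a probe \emph{succeeds} if the conclusion of Lemma \ref{lem:probe} holds.

\section{Length of Stage I}
\begin{lemma}\label{lem:count}
Let $D\ge1$ be an integer and let $Z\ge8pD$. Suppose that linear functionals $a_1,\dots,a_m$ on $\R^p$ and vectors $v_1,\dots,v_m$ satisfy
\[
|a_j(v_j)|\ge1,\qquad|a_i(v_j)|\le Z^D\ \text{ for all }i,j,\qquad|a_i(v_j)|\le1/Z\ \text{ for }i<j .
\]
Then $m<8pD$.
\end{lemma}
\begin{proof}
Otherwise, truncate the sequences so that $m=8pD\le Z$. Work in the span of the $v_j$, and choose among them a basis with the largest absolute determinant. By Cramer's rule, every $v_j$ has coordinates in $[-1,1]$ in this basis. The coordinates of every $a_i$ are at most $Z^D$ in absolute value.

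In these coordinates, put $U_j:=(pZ^2)^{-1}I+\sum_{i<j}a_ia_i^\top$. Then $\|v_j\|_{U_j}^2\le j/Z^2\le1/Z$, and so $\|a_j\|^2_{U_j^{-1}}\ge Z$. Consequently,
\[
(1+Z)^{8pD}\le\frac{\det U_{m+1}}{\det U_1}\le(1+mp^2Z^{2D+2})^p\le(1+Z)^{p(2D+5)}\le(1+Z)^{7pD},
\]
which is a contradiction.
\end{proof}

For the rest of this section, suppose that all completed probes succeed. Number the completed rounds of Stage I. For round $j$, let $\cC_j$ be the set at its start, $s_j$ the largest active integer, $\Theta_j$ the witness, and $\varrho_j$ the accuracy in Lemma \ref{lem:probe}. Define seminorms on $\R^p$ by
\[
W^i_s(v):=W_s\big(K(\Theta_i,M^\star);K(\Theta_i,v)\big).
\]
By Lemma \ref{lem:basic}(c) with $K_0=K(\Theta_j,M^\star)$, there is $v_j\in\cC_j-M^\star$ such that
\begin{equation}\label{eq:diag}
W^j_{s_j}(v_j)>1/3 .
\end{equation}
The integer $s_j+1$ is not active for $\cC_j$, and $M^\star\in\cC_j$. Lemma \ref{lem:basic}(a) therefore gives
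\begin{equation}\label{eq:all}
e^{-s_j}W_0^i(v_j)\le W^i_{s_j}(v_j)\le e\qquad\text{for all }i,j .
\end{equation}
The point $M^\star+v_j$ was kept by all earlier probes. By Lemma \ref{lem:basic}(b),
\begin{equation}\label{eq:past}
W^i_s(v_j)\le\varrho_i/\sqrt{\max\{1,s\}}\qquad\text{for }i<j\text{ and }s\ge0 .
\end{equation}
By \eqref{eq:diag}, we can choose linear functionals $a_j$ with $|a_j|\le W^j_{s_j}$ and $a_j(v_j)>1/3$.

\begin{lemma}\label{lem:band}
Let $1\le Y<S\le S_0$ and $P\ge P(S)$. Suppose that all rounds with $Y<s_j\le S$ have $\varrho_j\le\varrho$. Let $D\ge1$ be an integer and let $Z\ge8pD$. If
\[
6eP\le Z^D\qquad\text{and}\qquad6\varrho\,(Y^{-1/2}+Pe^{-Y})\le1/Z,
\]
then there are fewer than $16pD$ such rounds.
\end{lemma}
\begin{proof}
All indices below refer to such rounds. By Lemma \ref{lem:two}, the functional $(v,v)\mapsto a_j(v)$ on the diagonal of $\R^p\times\R^p$ is dominated by the seminorm $(v,v')\mapsto PW_S^j(v)+Pe^{-s_j}W_0^j(v')$. The Hahn--Banach theorem gives a decomposition
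\[
a_j=b_j+b_j',\qquad|b_j|\le PW^j_S,\qquad|b_j'|\le Pe^{-s_j}W^j_0 .
\]
Every round satisfies $b_j(v_j)>1/6$ or $b_j'(v_j)>1/6$.

Consider the rounds of the first kind. Since $s_j\le S$, \eqref{eq:all} gives $|b_i(v_j)|\le PW^i_{s_j}(v_j)\le eP$. For $i<j$, \eqref{eq:past} gives
\[
|b_i(v_j)|\le|a_i(v_j)|+|b_i'(v_j)|\le\varrho\,(Y^{-1/2}+Pe^{-Y}).
\]
So Lemma \ref{lem:count} applies to the functionals $6b_i$ and the vectors $v_j$.

For the rounds of the second kind, use the functionals $6e^{s_i}b_i'$ and the vectors $e^{-s_j}v_j$. Their pairing exceeds $1$ when $i=j$. In general its absolute value is at most $6Pe^{-s_j}W_0^i(v_j)$. This is at most $6eP$ by \eqref{eq:all}, and for $i<j$ it is at most $6Pe^{-Y}\varrho$ by \eqref{eq:past}. So Lemma \ref{lem:count} applies again. Each kind thus has fewer than $8pD$ rounds.
\end{proof}

\begin{lemma}\label{lem:length}
If all completed probes succeed, Stages I and II use $O(pd\log\log H+p^3d^4\ell^4)$ episodes.
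\end{lemma}
\begin{proof}
\emph{Short probes.} A round with $s_j>X$ lies in a band $Y<s_j\le S:=\min\{Y^2,S_0\}$, where $Y=X^{2^k}<S_0$ for some integer $k\ge0$. Since $S_0\le HX$, we have $2^k<1+\log H$. Hence there are $O(\log\log H)$ bands.

For such a band, $P(S)\le Y^{2d}Y^{3(d+1)}\le Y^{8d}=:P$. Take $Z:=Y^{1/4}$ and $D:=36d$. Since $Y\ge\delta^{-16}$, we have
\[
Z\ge8pD,\qquad 6eP\le Y^{9d}=Z^D,\qquad Pe^{-Y}\le Y^{-1/2},\qquad\varrho=\delta^{-2}\le Y^{1/8}.
\]
It follows that $6\varrho(Y^{-1/2}+Pe^{-Y})\le12Y^{-3/8}\le1/Z$. By Lemma \ref{lem:band}, the band has fewer than $576pd$ rounds, each of three episodes.

\emph{Long probes.} These rounds have $s_j\le S:=\min\{X,S_0\}$. Take $P:=X^{8d}\ge P(S)$, $Y:=\log P=128d\ell$, $D:=D_0$ and $Z:=8pD_0$. Then $6eP\le e^{D}\le Z^D$, $Pe^{-Y}=1$ and $12\varrho_0=1/Z$. If $Y<S$, Lemma \ref{lem:band} shows that fewer than $16pD_0$ rounds have $Y<s_j\le S$; otherwise there are none.

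Among the rounds with $s_j\le Y$, \eqref{eq:all} gives $|a_i(v_j)|\le W_0^i(v_j)\le eP$, and \eqref{eq:past} gives $|a_i(v_j)|\le\varrho_0$ for $i<j$. Lemma \ref{lem:count}, applied to the functionals $3a_i$, shows that there are fewer than $8pD_0$ of them. In total there are $O(pd\ell)$ long probes, each of $n_0=O(p^2d^3\ell^3)$ episodes.

Stage II uses $3p$ episodes, and a probe interrupted at time $T$ uses at most $n_0$.
\end{proof}

\section{Regret analysis}\label{app:regret}
\begin{lemma}[Barycentric spanner; \citealp{awerbuch}]\label{lem:span}
Let $(I_\Theta)_{\Theta\in\Pi}$ be a bounded family of positive semidefinite forms on $\R^p$ with no common nonzero null vector. There are $\Theta^{(1)},\dots,\Theta^{(p)}$ such that $I_\Theta\preceq4p\sum_iI_{\Theta^{(i)}}$ for all $\Theta$. In particular, the sum is positive definite.
\end{lemma}
\begin{proof}
The set $\mathcal U:=\{u:uu^\top\preceq I_\Theta\text{ for some }\Theta\}$ is bounded and spans $\R^p$. Choose $u_1,\dots,u_p\in\mathcal U$ whose absolute determinant is at least half the supremum, and choose $\Theta^{(i)}$ with $u_iu_i^\top\preceq I_{\Theta^{(i)}}$. Every $u\in\mathcal U$ has coordinates in $[-2,2]$ in this basis. Hence $I_\Theta(v)=\max\{(u^\top v)^2:uu^\top\preceq I_\Theta\}\le4p\sum_i(u_i^\top v)^2\le4p\sum_iI_{\Theta^{(i)}}(v)$.
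\end{proof}
The forms in Stage II meet these hypotheses, by the reduction made after Assumption \ref{a1}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The conditional expected regret of any episode lies in $[0,\sqrt V+\Lambda_{\max}]$. Some completed probe fails with probability at most $3T\delta\le1/T$. By Lemma \ref{lem:length}, this event and the first two stages are covered by the last term of the theorem. We now condition on a history in which Stage III is reached and all probes have succeeded. Let $\E_t$ denote expectation given everything up to and including the choice of $\Theta^t$.

\emph{Information gain.} At the end of Stage I, the integer $0$ is not active, and $M^\circ,M^\star\in\cC$. By Lemma \ref{lem:basic}(d), the forms $g_{K(\Theta,M^\circ)}$ and $g_{K(\Theta,M^\star)}$ are within a factor $4$ of each other, for every $\Theta$. The probes of Stage II then give $\|\overline M-M^\star\|_\Sigma^2\le1$. Also, by \eqref{eq:gram},
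\[
\E_tG_t\preceq12NB^4I_{\Theta^t}\preceq192NB^4p^2\delta^{-4}\,\Sigma .
\]
Thus $\E\Sigma_T\preceq\delta^{-5}\Sigma$. Put $\gamma:=\log(\det\Sigma_T/\det\Sigma)$. By the inequality of arithmetic and geometric means, $\gamma\le p\log(\tr(\Sigma^{-1}\Sigma_T)/p)$. Jensen's inequality gives $\E\gamma\le5p\ell$, and Markov's inequality gives $\gamma\le6p\ell$ except with probability $\delta$.

\emph{Confidence sets.} By the normal equations and \eqref{eq:self}, with probability at least $1-2\delta$, for all $t$,
\[
\|\overline M_t-M^\star\|_{\Sigma_t}\le\|\overline M-M^\star\|_\Sigma+\sqrt{\gamma+2\ell}\le1+\sqrt{8p\ell}\le4\sqrt{p\ell}.
\]
Let $\mathcal E_t$ be the event $M^\star\in\textsc{Ball}^t$, which is determined before episode $t$. The episodes in which it fails contribute at most $2\delta T(\sqrt V+\Lambda_{\max})$.

\emph{Model errors.} On $\mathcal E_t$, put $Q_t:=G_t(M_t-M^\star)$ and $\mu_t:=\E_tQ_t$. Conditionally, $Q_t$ is the squared norm of a Gaussian vector. By \eqref{eq:laplace} and concavity,
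\[
\E_t\min\{1,Q_t\}\ge1-(1+2\mu_t)^{-1/2}\ge\tfrac25\min\{1,\mu_t\}.
\]
Let $\lambda_t$ be the largest eigenvalue of $\Sigma_t^{-1}G_t$. Since $\|M_t-M^\star\|^2_{\Sigma_t}\le64p\ell$,
\[
\min\{1,Q_t\}\le64p\ell\min\{1,\lambda_t\}\le128p\ell\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.
\]
Summing over $t$ and using $\E\gamma\le5p\ell$, we obtain
\begin{equation}\label{eq:sum}
\E\sum_t\mathbf 1_{\mathcal E_t}\min\{1,\mu_t\}\le1600\,p^2\ell^2 .
\end{equation}
In particular, the episodes with $\mu_t>1$ contribute $O(p^2\ell^2(\sqrt V+\Lambda_{\max}))$.

\emph{Remaining episodes.} Suppose that $\mathcal E_t$ holds and $\mu_t\le1$. By optimism, the conditional expected regret is at most
\[
\big(\Lambda[K(\Theta^t,M^\star)]-\Lambda[K(\Theta^t,M_t)]\big)+\big(J^t(\Theta^t,M^\star)-J^t(\Theta^t,M_t)\big).
\]
By \eqref{eq:gram}, $\|K(\Theta^t,M_t-M^\star)\|^2\le\mu_t/(H-1)\le1$. So the first difference is at most $L(\mu_t/(H-1))^{\alpha/2}$. For the second, we use a standard change of measure. Let $f_\star$ and $f$ be the densities of the episode under $M^\star$ and $M_t$. Then $\int(\sqrt{f_\star}-\sqrt f)^2\le\KL(f_\star\|f)=\mu_t/2$. Since $R^t\ge0$, the second difference is at most
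\[
\int R^t(f_\star-f)_+\le2\int R^t\sqrt{f_\star}\,\big|\sqrt{f_\star}-\sqrt f\big|\le\sqrt{2V\mu_t}.
\]
By H\"older's inequality and \eqref{eq:sum}, these bounds sum in expectation to
\[
O\big(L(p\ell/\sqrt H)^\alpha T^{1-\alpha/2}+p\ell\sqrt{VT}\big).\qedhere
\]
\end{proof}

\paragraph{Uniformly stable classes.}
Suppose that $\sum_h\|K(\Theta,M)^h\|\le\kappa$ throughout. Before Stage I, apply Lemma \ref{lem:span} to the forms $\|K(\Theta,\cdot)\|_\HS^2$ and run short probes of the $p$ resulting policies. If these succeed, \eqref{eq:gram} gives $\|K(\Theta,M'-M)\|\le4p\delta^{-2}/\sqrt{H-1}$ for all $\Theta$ and all $M,M'\in\cC$. If $H-1\ge16p^2\kappa^2\delta^{-4}$, no integer is active, and Stage I is empty. Otherwise $\log\log H\le\log\log(\kappa+2)+O(\ell)$. In both cases the bound holds with $\log\log(\kappa+2)$ in place of $\log\log H$.

\section{Proof of Theorem \ref{thm:lower}}
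For $z\in[1,H]$, let $P_z$ be the law of the scalar trajectory with $K=1-z/H$ and $y_0=1$. Then
\begin{equation}\label{eq:scalar}
\E y_h^2=\sum_{j=0}^hK^{2j}\le\frac Hz,\qquad\KL(P_z\|P_{z'})=\frac{(z-z')^2}{2H^2}\sum_{h=0}^{H-1}\E y_h^2\le\frac{(z-z')^2}{2z}.
\end{equation}
We use the chain rule for $\KL$ over episodes, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$.

\subsection{Part (a)}
Put
\[
q:=\lfloor(p-1)/2\rfloor,\qquad r:=\lfloor\tfrac18\log\log H\rfloor,\qquad x_j:=H^{4^{-j}}\ \ (1\le j\le r+1),\qquad x:=x_{r+1}.
\]
We have $x_j=x_{j+1}^4$, $4^r\le(\log H)^{1/5}$, $\log x\ge\frac14(\log H)^{4/5}$ and $\log q\le(\log H)^{1/2}$. We may therefore choose $H_0$ so that $r\ge8$, $x$ is as large as we wish, and
\begin{equation}\label{eq:small}
qr\,16^r/x^2\le1/8 .
\end{equation}

\paragraph{The systems.}
Identify the integers $0,\dots,2^r-1$ with binary words of length $r$, most significant digit first. For distinct words, let $j(\theta,\theta')$ be the first position at which they differ. Define the convex function
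\[
f(\theta):=\sum_{k=0}^{2^r-2}x_{j(k,k+1)}\,(\theta-k-\tfrac12)_+ .
\]
It is differentiable at the integers, where its Bregman divergence is
\begin{equation}\label{eq:breg}
D_f(\theta,\theta'):=f(\theta)-f(\theta')-f'(\theta')(\theta-\theta')=\sum_{k:\ k+\frac12\text{ between }\theta\text{ and }\theta'}x_{j(k,k+1)}\,|\theta-k-\tfrac12| .
\end{equation}
An instance consists of words $\theta_1^\star,\dots,\theta_q^\star$ and an index $i^\star\in\{1,\dots,q\}$. Put $b_{i^\star}:=1$, and $b_i:=x$ for $i\ne i^\star$. The policies are the pairs $\Theta=(i,\theta)$, and
\[
K=1-z/H,\qquad z:=D_f(\theta,\theta_i^\star)+b_i .
\]
We have $1\le z\le(4^r+1)H^{1/4}\le H$, so $K\in[0,1)$. The model is linear in $2q+1\le p$ parameters, because
\[
K=M_0\Big(1-\frac{f(\theta)}H\Big)+\frac{\theta M_i+M_i'}H
\]
with $M_0=1$, $M_i=f'(\theta_i^\star)$ and $M_i'=f(\theta_i^\star)-\theta_i^\star f'(\theta_i^\star)-b_i$.

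Suppose that $\theta\ne\theta_i^\star$, and let $j:=j(\theta,\theta_i^\star)$. The two words lie in opposite halves of the block of words that share the first $j-1$ digits of $\theta$. The midpoint $m(\theta,j)$ of this block is the only half-integer in \eqref{eq:breg} with weight $x_j$. There are at most $2^r-2$ other terms, each at most $2^rx_{j+1}$, and $b_i\le x_{j+1}$. Therefore
\begin{equation}\label{eq:ideal}
z^\circ:=x_j\,|\theta-m(\theta,j)|\ge x_j/2,\qquad0\le z-z^\circ\le4^rx_{j+1}.
\end{equation}
Note that $z^\circ$ depends only on $\theta$ and $j$.

\paragraph{The cost.}
Let $c^t(y):=H^{-1}\mathbf 1\{|y|\le\zeta\}$ with $\zeta:=\sqrt H\,x^{-1/4}$. Then $R^t\in[0,1]$. Every policy other than $\Theta^\star:=(i^\star,\theta^\star_{i^\star})$ has $z\ge x$. By \eqref{eq:scalar} and Markov's inequality, its mean cost is at least $1-x^{-1/2}$.

Under $\Theta^\star$ we have $z=1$, so $\mathrm{Var}(y_h)\ge h(1-1/H)^{2H}\ge h/16$. Hence $\Pr(|y_h|\le\zeta)\le4\zeta/\sqrt h$ for $h\ge1$, and the mean cost is at most $1/H+8x^{-1/4}$. For large $H_0$, each play of a policy other than $\Theta^\star$ therefore adds at least $1/2$ to the expected regret.

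\paragraph{Finding the optimal policy.}
Draw the instance uniformly at random, and put $n:=\min\{T,\lfloor qr/8\rfloor\}$. We show that, with probability at least $1/2$, the learner does not play $\Theta^\star$ in the first $n$ episodes. This gives regret at least $n/4$, which proves (a).

Define an \emph{ideal} environment, which generates the trajectory from $P_{z^\circ}$ in place of $P_z$ whenever $\theta\ne\theta_i^\star$. By \eqref{eq:scalar} and \eqref{eq:ideal},
\[
\KL(P_{z^\circ}\|P_z)\le16^rx_{j+1}^2/x_j\le16^r/x^2 .
\]
By \eqref{eq:small}, the laws of the first $n$ episodes in the true and ideal environments are within $1/4$ in total variation, for every instance.

Define a \emph{null} environment from the ideal one by also setting $b_{i^\star}=x$. The two can be coupled so that they agree until $\Theta^\star$ is first chosen. Thus $\Theta^\star$ is played within $n$ episodes with the same probability in both.

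In the null environment, the law of a trajectory depends on the instance only through $j(\theta,\theta_i^\star)$, or through the fact that $\theta=\theta_i^\star$. Reveal this information after each play. What has been revealed is then a prefix of each word, and the remaining digits are conditionally independent and uniform. A play that disagrees with the revealed prefix gives no new digit. Any other play gives new digits only up to its first wrong guess, so it gives at most $2$ in expectation.

Let $\mathcal I$ be the set of indices $i$ for which $(i,\theta_i^\star)$ is played within $n$ episodes. All $r$ digits of each such word have been revealed, so $\E|\mathcal I|\le2n/r$. The null environment does not depend on $i^\star$. Hence $\Pr(i^\star\in\mathcal I)\le2n/(qr)\le1/4$. In the true environment, the probability is at most $1/4+1/4=1/2$. \qed

\subsection{Part (b)}
Put $q:=p-1$ and $\varepsilon:=1/(2\sqrt T)$. The policies $\Theta$ and the instances $\xi$ both range over $\{\pm1\}^q$, and $z:=2+\varepsilon\langle\Theta,\xi\rangle\in[1,3]$. Then $K=1-z/H$ is linear in $M=(1,\varepsilon\xi)$.

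Take $c^t(y):=y^2/(2H^2)$. Since $\E y_h^4\le3(\E y_h^2)^2\le3H^2$, Minkowski's inequality gives $\E(R^t)^2\le1$. The mean cost is
\[
J(z)=\frac1{2H^2}\sum_{j=0}^{H-1}(H-j)(1-z/H)^{2j}.
\]
For $H\ge6$ and $z\in[1,3]$, it satisfies $-J'(z)\ge2^{-12}H^{-3}\sum_j j(H-j)\ge c_0$, where $c_0>0$ is absolute. So $\Theta=\xi$ is optimal, and each coordinate in which $\Theta^t$ differs from $\xi$ adds at least $2c_0\varepsilon$ to the expected regret.

Flipping one sign of $\xi$ changes $z$ by $2\varepsilon$. By \eqref{eq:scalar}, the two resulting laws of the history have divergence at most $2T\varepsilon^2=1/2$, and hence total variation at most $1/2$. For uniform $\xi$, each coordinate of each $\Theta^t$ is therefore wrong with probability at least $1/4$. The expected regret is at least $c_0q\sqrt T/4$. \qed

\section{Proof of Theorem \ref{thm:vary}}
Let $\Pi=\{\pm1\}$, and write the lifted state as $(u,v,w)$. The dynamics are
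\[
u_{h+1}=a\,u_h+\epsilon_h,\qquad v_{h+1}=u_h+\epsilon_h',\qquad w_{h+1}=\Theta u_h+\epsilon_h'' .
\]
They are linear in $M=(1,a)$. Each episode starts from the three standard basis vectors.

Put $m:=\min\{T,\lfloor H/5\rfloor\}$, $n:=\lfloor T/m\rfloor$ and $\varepsilon:=c_1/\sqrt n$, where $c_1\le1$ is a small absolute constant. There are $m$ phases of $n$ episodes each. Any remaining episodes have length $H$ and zero cost. In phase $k\in\{1,\dots,m\}$ the length is $h_k:=\lceil H/2\rceil+2k\le H$. Let $Y_k:=2^{h_k}$. For $\xi\in\{\pm1\}^m$, define
\[
a:=2+\varepsilon\sum_{i=1}^m\frac{\xi_i}{Y_i},\qquad a_k:=2+\varepsilon\sum_{i<k}\frac{\xi_i}{Y_i}.
\]
Since $Y_{i+1}=4Y_i$,
\begin{equation}\label{eq:digit}
\tfrac23\varepsilon\le\xi_k(a-a_k)Y_k\le\tfrac43\varepsilon .
\end{equation}
Also $|a-2|\le2^{-H/2}/3$. Thus $\|K\|=\sqrt{a^2+2}\le3$, and $c\,2^h\le a^h\le C2^h$ for $h\le H$. The cost in phase $k$ is
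\[
c_k(u,v,w):=\Big(\frac w{Y_k}\Big)^2\Big(u-a_kv+\frac w{Y_k}\Big)^2 .
\]
It depends only on $\xi_1,\dots,\xi_{k-1}$.

\paragraph{Second moment.}
The variables $u_h$ and $w_h$ are Gaussian, with $L^8$ norms at most $C2^h$. For $1\le h<h_k$,
\[
u_h-a_kv_h=(a-a_k)u_{h-1}+\epsilon_{h-1}-a_k\epsilon'_{h-1},
\]
which has bounded $L^8$ norm by \eqref{eq:digit}. The left side is also bounded at $h=0$. By H\"older's inequality, the cost at step $h$ has $L^2$ norm at most $C4^h/Y_k^2$. Summing over $h<h_k$ gives $\E(R^t)^2\le C$. Dividing all costs by an absolute constant makes $V=1$.

\paragraph{Gap.}
Given $u_{h-1}$, the variables $w_h$ and $u_h-a_kv_h$ are independent, and changing $\Theta$ reflects the law of $w_h$. In the difference between the two policies, only the term of $c_k$ that is odd in $w$ survives. For one trajectory, this gives
\[
J(+1)-J(-1)=\frac{4(a-a_k)}{Y_k^3}\sum_{h=1}^{h_k-1}\E\big[u_{h-1}^4+3u_{h-1}^2\big].
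\]
This has the sign of $\xi_k$ for all three trajectories. For the one with $u_0=1$, Jensen's inequality gives $\E u_{h_k-2}^4\ge a^{4(h_k-2)}\ge cY_k^4$. By \eqref{eq:digit}, the policy $-\xi_k$ is optimal in phase $k$, and the other policy is worse by at least $c\varepsilon$.

\paragraph{Information.}
Flip $\xi_k$ and keep the other signs fixed. The costs and lengths announced in phases $1,\dots,k$ do not change, while $a$ changes by $2\varepsilon/Y_k$. Up to the end of phase $k$, the divergence between the two laws of the history is at most
\[
\frac12\Big(\frac{2\varepsilon}{Y_k}\Big)^2\sum_{i\le k}C\,nY_i^2\le C'c_1^2\le\frac12,
\]
provided $c_1$ is small enough. For uniform $\xi$, the learner therefore plays the worse policy with probability at least $1/4$ in every episode of every phase. Since $mn\ge T/2$, the expected regret is at least
\[
c\,mn\,\varepsilon\ge c'\sqrt{mT}\ge c''\min\{T,\sqrt{HT}\}.
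\]
Some $\xi$ attains at least this average, which proves the theorem. \qed

\end{document}
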